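# The Price of Lookahead in Reset-Free Simulation-Guided Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-Guided Fine-Tuning (SGFT) adapts a robot by planning a few steps ahead with a learned model, toward states that a simulated value function prefers. Its existing guarantee assumes that the model is already accurate. We ask how far performance can deteriorate while the model is being learned on one trajectory, without resets.

We consider a known nonlinear simulator of any dimension that omits an unknown linear system with $m$ known input signals and memory $n$. The output of the omitted system is observed, up to small adversarial errors that may scale with its inputs. The simulated value function is Lipschitz in this output and can be robustly improved within $H\le n$ real steps. If $L\ge mn$ bounds the gains and inverse margins, an optimistic version of SGFT has overshoot at most $L^{O(m(H+\log n))}$, with no probing. Counting parameters gives only $L^{O(mn)}$.

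We also prove a worst-case lower bound for all randomized algorithms. When $H\le\sqrt n$ and $(4mn)^6\le L\le n^{O(1)}$, the minimax overshoot is
$$n^{\Theta(m(H+\log n))}.$$

## 1 Introduction

A simulator often leaves out part of the physical state. A towel or a soft ball stores energy and returns it later, and no choice of rigid-body parameters reproduces this. Yin et al. (2025) showed experimentally that such a simulator can still supply a useful value function. Their SGFT framework freezes this function and uses real data to find short action sequences that improve it.

Their analysis bounds the suboptimality of the resulting policy, given a uniformly accurate dynamics model. Much of their motivation, however, concerns the period before such a model exists, when fine-tuning can make a robot worse. Without resets, this damage can compound. A prediction error causes a larger motion, the larger motion excites the omitted dynamics, and the next error is larger again.

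This leads to our question: *how much deterioration is unavoidable during adaptation, and how much does a short improvement horizon prevent?*

A natural guess is that each unknown parameter can cause one round of amplification, so that the overshoot is exponential in the memory of the omitted dynamics. We show that the relevant quantity is instead the number of steps $H$ needed to improve the simulated value. For the model of Section 3, our contributions are:

1. **An upper bound.** An optimistic SGFT planner that uses the shortest available improving plan has overshoot $L^{O(m(H+\log n))}$. It does not need to know $H$ (Theorem 1).
2. **A lower bound.** For $n\ge2H$ and $L\ge(4mn)^6$, some simulator forces overshoot $\exp(\Omega(m(H+\log L)\log(n/H)))$ on every algorithm (Theorem 2).
3. **The minimax law.** The exponents match up to constants in the regime stated in the abstract (Corollary 1). There, a horizon of order $\log n$ changes the exponent by only a constant factor, and beyond that the exponent grows linearly in $H$.

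## 2 Related Work

**Guidance from Simulated Values.** Cheng et al. (2021) study improvable heuristics, and Westenbroek et al. (2022) relate value-based shaping to control Lyapunov functions. Yin et al. (2025) combine these ideas with the model predictive control bound of Bhardwaj et al. (2021). Dong et al. (2026) give further empirical evidence for value transfer. These works do not bound the transient incurred while a model is learned in closed loop. Our multi-step condition is a robust form of a finite-step Lyapunov condition (Aeyels and Peuteman, 1998).

**Adaptation on a Single Trajectory.** Chen and Hazan (2021) prove that controlling an unknown linear system can cost exponentially much in its dimension $d$. Chen et al. (2021) obtain gain $2^{\tilde O(d)}$ for fully actuated linear systems with state-proportional misspecification. Under spectral assumptions, Hu et al. (2022) and Zhang et al. (2024) make the exponent depend mainly on the number of unstable modes. Ho (2026) solves a scalar minimax problem exactly. In our setting the plant is nonlinear, its hidden state has dimension of order $mn$, and there is no spectral assumption. We know of no earlier bound that determines how the transient depends on the improvement horizon.

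**Robust Adaptive Control.** Boundedness of self-tuning controllers is classical (Goodwin et al., 1980), and our level $\lambda_t$ is a normalizing signal of the kind used by Ioannou and Tsakalis (1986). Planning with any model consistent with the data follows Ho et al. (2021), who prove finite mistake bounds. Kakade et al. (2020) use optimism for episodic nonlinear control.

**Prediction Theory.** Lemma 1 is the standard determinant argument of linear bandits (Abbasi-Yadkori et al., 2011). The shift structure of regressors also underlies fast least-squares algorithms (Ljung et al., 1978). Lemma 2 uses the Jensen and Poisson inequalities familiar from Szegő's prediction theory. What is new is the use of these tools across time scales to bound error growth.

## 3 Preliminaries

Vector norms are Euclidean. A *filter* $\Theta=(\Theta_0,\dots,\Theta_{n-1})$ is a sequence of matrices with $m$ columns. We write
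$$(\Theta*y)_t=\sum_{i<n}\Theta_i y_{t-i},\qquad \|\Theta\|=\sum_{i<n}\|\Theta_i\|_{\rm op},$$
with $y_t=0$ for $t<0$. The real system is
$$s_{t+1}=F(s_t,a_t,f_t),\qquad f_t=(\Theta*y)_t+w_t,\qquad y_t=\phi(s_t,a_t)\in\mathbb R^m. \tag{1}$$
The simulator is $p_{sim}(s,a)=F(s,a,0)$. The maps $F$ and $\phi$ are known and may be nonlinear. The state and action spaces are arbitrary, so a state may include a clock or past values of $y$.

We call the coordinates of $y$ *ports*. They are the signals, such as contact velocities, that drive the omitted dynamics. The residual $f_t$ has any finite dimension and is observed after step $t$. For additive residuals it equals $s_{t+1}-p_{sim}(s_t,a_t)$.

The simulator supplies a function $V\ge0$, with smaller values preferred. For quadratic costs one should think of $V=\sqrt{-V_{sim}}$. Fix $L\ge\max\{2,mn\}$, a noise scale $b\ge0$ and a tolerance $\varepsilon$, and let $\rho=e^{-1/L}$. We assume throughout:

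- **(A1)** The unknown filter satisfies $\|\Theta\|\le L$.
- **(A2)** For all $s,a$, the map $f\mapsto V(F(s,a,f))$ is $L$-Lipschitz.
- **(A3)** The disturbance is adversarial, subject to
$$|w_t|\le\varepsilon Y_t,\qquad Y_t:=\max\Big\{b,\ \max_{j\le t}\rho^{t-j}|y_j|\Big\}.$$

Assumption (A3) covers bounded noise and small errors in the linear model itself. The learner knows $V,n,L,b,\varepsilon$. We assume $\lambda_0:=\max\{b,V(s_0)\}>0$ and call $\sup_tV(s_t)/\lambda_0$ the *overshoot*.

## 4 Simulation-Guided Fine-Tuning Without Resets

The planner maintains a level $\lambda_t$ and searches for a short plan that brings $V$ below the decaying level.

Fix a history up to time $u$ and a level $\lambda_u$, and put $\lambda_{t+1}=\max\{b,\rho\lambda_t\}$ for $t\ge u$. An $h$-step feedback policy, $h\ge1$, is an **improving plan for $\hat\Theta$** if every rollout with
$$f_t=(\hat\Theta*y)_t+d_t,\qquad |d_t|\le\lambda_t/L,$$
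satisfies
$$|y_t|\le L\lambda_t\ \text{ and }\ V(s_{t+1})\le L\lambda_t\quad(u\le t<u+h),\qquad V(s_{u+h})\le\lambda_{u+h}. \tag{2}$$
A plan may make $V$ worse on the way, as when a hammer is raised before a strike.

The models consistent with the data at time $u$ form the convex set
$$\mathcal C_u=\big\{\hat\Theta:\ \|\hat\Theta\|\le L,\ \ |f_j-(\hat\Theta*y)_j|\le\varepsilon Y_j\ \text{ for all }j<u\big\}.$$

> **Algorithm 1: Reset-Free SGFT**
>
> 1. At the current time $u$, choose $\hat\Theta\in\mathcal C_u$ and an improving plan for it at level $\lambda_u$. Among all such pairs, take one whose plan is shortest.
> 2. Execute the plan. After each step $t$, compute $d_t=f_t-(\hat\Theta*y)_t$.
>    - If $|d_t|\le\lambda_t/L$, set $\lambda_{t+1}=\max\{b,\rho\lambda_t\}$.
>    - Otherwise call $t$ a *surprise*, set $\lambda_{t+1}=\max\{b,\rho\lambda_t,V(s_{t+1})\}$, and abandon the plan.
> 3. When the plan ends or is abandoned, return to step 1.

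Ties may be broken arbitrarily. The function $V$ stays frozen, and no exploratory input is added.

## 5 Theoretical Analysis

**Definition 1.** $V$ is *$H$-improvable* if, at every history of the real system and every level $\lambda_u\ge\max\{b,V(s_u)\}$, the true filter $\Theta$ has an improving plan of length at most $H$.

For $H=1$, this is the improvability condition of Yin et al. with a margin. Their condition, for deterministic dynamics, is $\max_a\gamma V_{sim}(s')-V_{sim}(s)\ge-r(s)$. Suppose that $r\le\alpha V_{sim}\le0$ with $1-\gamma<\alpha\le1$. Then some action contracts $V=\sqrt{-V_{sim}}$ by the factor $\beta=\sqrt{(1-\alpha)/\gamma}<1$. If this action has $|y|\le L_0V(s)$ and (A2) holds with constant $L_0$, then $V$ is $1$-improvable for every $L\ge(L_0+1)/(1-\beta)$.

**Pedagogical Example.** Attach a viscoelastic load to their pendulum. With angle $\theta$, velocity $\omega$ and step size $\Delta t\le1/2$,
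$$\theta'=\theta+\Delta t\,\omega,\qquad \omega'=\omega+\Delta t\Big(\frac gl\sin\theta+a+f\Big),\qquad y=\omega.$$
The load torque depends on the last $n$ velocities, so no simulator parameter accounts for it.

Take $V=|\theta|+|\theta+\omega|$. The action that makes $\theta'+\omega'=0$ gives $V'\le(1-\Delta t)V$. Hence $V$ is $1$-improvable for every filter once $L\ge2/\Delta t$. Algorithm 1 can then act greedily on any consistent model, and Theorem 1 bounds its overshoot by $L^{O(1+\log n)}$.

**Geometric Insight.** Suppose the level has grown by a large factor during the last $g$ steps. Older port signals are then negligible, so the current regressor lies near a fixed subspace of dimension $mg$. Such regressors can supply only $O(mg\log L)$ units of information in total.

On the other hand, a signal that caused a surprise keeps moving through the memory, and it remains informative at each new lag. Even if the surprising prediction was made $H$ steps in advance, we show that each later step supplies information of order at least
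$$\frac{\log L}{1+H/\log L},$$
apart from steps immediately after a jump in the level. Each time scale $g\gg H$ therefore permits about $m(1+H/\log L)$ rounds of amplification. There are $O(\log n)$ such scales, and the shorter scales together permit $O(mH)$ rounds.

**Main Theoretical Result.** As a point of comparison, the usual dimension argument bounds the number of surprises by $O(mn)$. Each can multiply the level by a power of $L$, which gives overshoot $L^{O(mn)}$. The next theorem shows that, when $H\ll n$, the total amplification is far smaller.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume (A1)–(A3) with $\varepsilon\le L^{-240}$, and suppose that $V$ is $H$-improvable with $1\le H\le n$. Then Algorithm 1 satisfies, for every $t$,*
$$V(s_t)\le L^{Cm(H+\log n)}\max\{b,\ e^{-t/L}V(s_0)\}. \tag{3}$$
*It abandons at most $Cmn$ plans. If $b>0$, then $V(s_t)\le2Lb$ at all but $CL\big(mn\log L+\log(\lambda_0/b)\big)$ times.*

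The proof is in Appendix A. The constants have not been optimized.

## 6 Lower Bounds

Could deliberate exploration, or a different use of the simulator, do better? The next result applies to every causal randomized algorithm that knows $F$, $\phi$, $V$ and all the parameters.

**Theorem 2.** *For every integer $\kappa\ge1$ there is $c_\kappa>0$ such that the following holds whenever $n\ge2H$, $L\ge(4mn)^6$ and $\varepsilon=L^{-\kappa}$.*

*(a) There is a simulator satisfying (A2), with $b=0$ and $V(s_0)=1$, for which $V$ is $H$-improvable under every filter. For every algorithm, some filter and disturbance rule satisfying (A1) and (A3) give, with probability at least $1/2$,*
$$\sup_tV(s_t)\ge\exp\big(c_\kappa\,m\,(H+\log L)\log(n/H)\big).$$

*(b) The same statement holds with $b=1$, uniformly bounded disturbances $|w_t|\le\varepsilon$, and the lower bound $\exp\big(c_\kappa\sqrt{mH\log L}\big)$.*

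The proof is in Appendix B. In the hard instance, the learner must commit to a prediction of the residual up to $H$ steps in advance. Over $H$ steps, a port can carry about $H/\log L$ nearly disjoint frequency bands, and each band hides a new parameter at each time scale.

Taking $\kappa=240$ and combining the two theorems gives the following.

**Corollary 1.** *Let $b=0$ and $\varepsilon=L^{-240}$. Let $G^*$ be the infimum of the overshoot bounds that can be guaranteed with probability greater than $1/2$ on all $H$-improvable instances satisfying (A1)–(A3). If $n\ge4$, $H\le\sqrt n$ and $(4mn)^6\le L\le n^A$, then*
$$G^*=n^{\Theta(m(H+\log n))},$$
*with constants depending only on $A$.*

Improvability over a short horizon is therefore essential. In the polynomial range of $L$, with one port, the overshoot is $n^{\Theta(\log n)}$ for $H=1$. For $H=\lfloor n/2\rfloor$, the same class of unknown filters can force $e^{\Omega(n)}$.

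## 7 Limitations and Future Work

The omitted dynamics must be nearly linear in known ports, and their output must be observed. Step 1 of Algorithm 1 is a planning oracle, and we make no claim about its running time. The constants are too large for numerical safety guarantees, and we report no experiments.

The lower bounds use a purpose-built simulator with a clock, so particular physical systems may be easier. The matching bound also uses disturbances proportional to the port signals. For uniformly bounded disturbances, a gap remains between Theorems 1 and 2(b). For $H$ close to $n$, the exponents in Theorems 1 and 2(a) differ by a factor of order $\log L$.

## Appendix A: Proofs for the Upper Bound

**Notation Recap.** There are $m$ ports, the memory is $n$, and the improvement horizon is $H\le n$. A *row filter* is a filter with scalar output. Logarithms are natural.

The first lemma bounds the information carried by vectors near a subspace.

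**Lemma 1.** *Let $\mu>0$. Let $z_1,\dots,z_\nu$ satisfy $|z_i|^2\le N$ and lie within distance $\mu/\sqrt\nu$ of a common $k$-dimensional subspace. Define $\iota_i\ge0$ by*
$$\mu^2e^{2\iota_i}=\min_c\Big\{\Big|z_i-\sum_{j<i}c_jz_j\Big|^2+\mu^2(1+|c|^2)\Big\}. \tag{4}$$
*Then $\sum_i\iota_i\le\frac k2\log(1+\nu N/\mu^2)+\frac12$.*

*Proof.* Let $Z$ have columns $z_i$. Gram–Schmidt applied to the columns of $\binom{Z}{\mu I}$ gives
$$\prod_ie^{2\iota_i}=\det(I+Z^\top Z/\mu^2).$$
Each eigenvalue of $Z^\top Z$ is at most $\nu N$. By the Eckart–Young theorem, those after the $k$ largest sum to at most $\mu^2$. The determinant is therefore at most $e(1+\nu N/\mu^2)^k$. ∎

The second lemma says that a bounded sequence which starts from rest and nearly satisfies a small recurrence stays small for $H$ steps. Solving the recurrence directly can lose a factor $e^{\iota H}$. Using boundedness saves a factor of order $\log(1/\delta)$ in that exponent. This saving is what gives $H+\log n$, rather than $H\log n$, in Theorem 1.

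**Lemma 2.** *Let $q,X$ be real polynomials of degree at most $4H$, with $q_0=1$, $\sum_iq_i^2\le e^{2\iota}$ and $|X_i|\le1$ for all $i$. Let $0<\delta<1$. Suppose the coefficients of $qX$ of degrees $0,\dots,4H$ have modulus at most $\delta e^\iota$. Then, for $i<H$,*
$$|X_i|\le29H^2\sqrt\delta\,\exp\Big(\iota\Big(1+\frac{8H}{\log(1/\delta)}\Big)\Big).$$

*Proof.* Assume $X\ne0$. Put $\hat q=e^{-\iota}q$ and $r=\delta^{1/(4H)}$. The first $4H+1$ coefficients of $\hat qX$ have modulus at most $\delta$. By Cauchy–Schwarz, the other $4H$ have modulus at most $\sqrt{4H+1}\le3H$. Hence $|\hat qX|\le17H^2\delta$ on the circle $|z|=r$.

Define
$$\Phi=\tfrac12(|\hat q|^2-1)-\log|\hat q|\ \ge0.$$
On this circle, $|\hat q|^2$ has mean at most $1$ by Parseval's identity. By Jensen's formula, $\log|\hat q|$ has mean at least $\log\hat q(0)=-\iota$. So $\Phi$ has mean at most $\iota$. Since $-\log|\hat q|\le\Phi+\frac12$, almost everywhere on the circle we have
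$$\log|X|\le\log(17H^2\delta)+\tfrac12+\Phi.$$

The function $\log|X|$ is subharmonic. At a point of modulus $r^2$, the Poisson kernel of the disc of radius $r$ is at most
$$\frac{1+r}{1-r}\le1+\frac2{\log(1/r)}=1+\frac{8H}{\log(1/\delta)}.$$
Thus $|X|\le29H^2\delta\exp\big(\iota(1+8H/\log(1/\delta))\big)$ on $|z|=r^2$. Cauchy's estimate for $X_i$ multiplies this by $r^{-2i}\le\delta^{-1/2}$. ∎

The central estimate concerns only sequences.

**Proposition 1.** *Let $M\ge10^4mn$. Let $(\lambda_t)_{t\ge0}$ be positive and nondecreasing, and let $y_t\in\mathbb R^m$ satisfy $|y_t|\le\lambda_t$. Let $S$ be a set of times. Suppose each $t\in S$ has a witness $(u,\Delta)$ such that:*

- *$t-H<u\le t$, and $u$ exceeds every earlier element of $S$;*
- *$\Delta$ is a row filter with $\|\Delta\|\le1$, and $x=\Delta*y$ satisfies*
$$|x_j|\le M^{-14}\lambda_j\quad(0\le j<u),\qquad |x_t|\ge\lambda_t/M. \tag{5}$$

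*Then $|S|<4032mn$.*

*Suppose also that, for $t_*\le t<T$, we have $\lambda_{t+1}=\lambda_t$ when $t\notin S$ and $\lambda_{t+1}\le M\lambda_t$ when $t\in S$. Then $\lambda_T\le M^{C_1m(H+\log n)}\lambda_{t_*}$ for an absolute constant $C_1$.*

*Proof.* Let $\ell_t$ be the least integer power of $M$ that is at least $\lambda_t$. Put $g_0=224H$. Let $g_{\max}$ be the least number of the form $2^ig_0$, $i\ge0$, that is at least $n$. Set $N=3g_{\max}\le672n$ and
$$z_t=(y_t,y_{t-1},\dots,y_{t-N+1})/\ell_t.$$
Then $|z_t|^2\le N\le M$. For $g\le N$, let $E_g$ be the $mg$-dimensional subspace of vectors supported on lags less than $g$.

**Step 1: fewer than $6mg$ times $t\in S$ have $z_t$ within distance $\sqrt N M^{-14}$ of $E_g$.**

Suppose there are $\nu=6mg\le M$ such times. Apply Lemma 1 to their vectors, in time order, with $\mu=M^{-4}$.

The witness of any one of these times defines a linear functional of norm at most $1$. By (5), it has modulus at least $M^{-2}$ on the current vector and at most $M^{-14}$ on each earlier one. For the minimizer $c$ in (4), this gives
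$$M^{-2}\le\mu e^\iota+M^{-14}\sqrt\nu\,|c|\le2\mu e^\iota.$$
So every $\iota$ is at least $\log M$. Lemma 1 bounds their sum by $\frac{mg}2\log(1+M^{10})+\frac12<6mg\log M$, a contradiction.

Taking $g=N$ gives $|S|<6mN\le4032mn$.

**Step 2: blocks.**

For $t_*\le t<T$, the ratio $\ell_{t+1}/\ell_t$ is $1$ or $M$. In the second case call $t$ a *jump*. Every jump belongs to $S$. If there are $K$ jumps, then $\lambda_T\le M^{K+1}\lambda_{t_*}$, so it suffices to bound $K$.

Let $\tau_k$ be the $(14k)$-th jump. For $2\le k\le\lfloor K/14\rfloor$, *block $k$* has length $\tau_k-\tau_{k-1}$, and $\ell_{\tau_k}=M^{14}\ell_{\tau_{k-1}}$. There are at least $K/14-2$ blocks.

If block $k$ has length at most $g_0$, then $z_{\tau_k}$ is within $\sqrt NM^{-14}$ of $E_{g_0}$. By Step 1 there are fewer than $6mg_0$ such blocks.

Divide the other blocks into classes indexed by $g\in\{g_0,2g_0,\dots,g_{\max}\}$. For $g<g_{\max}$, class $g$ contains the lengths in $(g,2g]$. Class $g_{\max}$ contains all lengths greater than $g_{\max}$. Let $N_g$ be the size of class $g$.

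To every block $k$ of class $g$ except the last, attach the window $(\tau_k,\tau_k+g]$. These windows are disjoint and lie in $(t_*,T)$. Every time $s$ in such a window satisfies
$$\operatorname{dist}(z_s,E_{3g})\le\sqrt NM^{-14}. \tag{6}$$
For $g<g_{\max}$ this holds because $s-3g\le\tau_{k-1}$. For $g=g_{\max}$ the distance is zero.

Call $s$ *calm* if there is no jump in $[s-4H,s-1]$. At most $4HK$ times are not calm.

**Step 3: the windows of class $g$ contain at most $43mg(1+H/\log M)$ calm times.**

Suppose otherwise, and select $\nu=\lceil43mg(1+H/\log M)\rceil\le M^2$ of them. Put $\delta=M^{-12}$ and $\mu=\delta/2$. By (6), Lemma 1 applies to their vectors and gives
$$\sum\iota\le\tfrac{3mg}2\log(1+4M^{27})+\tfrac12<43mg\log M. \tag{7}$$

Fix a selected time $s$, with value $\iota$ and minimizer $c$ in (4). Index $c$ by time, with $c_j=0$ at unselected times. Let $t$ be the last jump before $s$, let $(u,\Delta)$ be its witness, and put $x=\Delta*y$. Then $4H<s-t\le g$, and $\ell_j=\ell_s=M\ell_t$ for $s-4H\le j\le s$.

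For $0\le i\le4H$, put $X_i=x_{u+i}/\ell_s$. Since $u+4H\le s$, we have $|X_i|\le1$. By (5), $|X_{t-u}|\ge M^{-3}$.

The number $X_i$ is a linear functional of $z_s$ of norm at most $1$, because it involves only lags between $0$ and $s-u+n-1<N$. On $z_j$, the same functional equals $x_{u+i-(s-j)}/\ell_j$. Hence
$$\Big|X_i-\sum_{j<s}c_j\frac{x_{u+i-(s-j)}}{\ell_j}\Big|\le\mu e^\iota.$$

If $s-j>i$, the index of $x$ is less than $u$ and at most $j$. By (5), these terms contribute at most $M^{-14}\sqrt\nu\,|c|\le\mu e^\iota$ in total. In the remaining terms, $\ell_j=\ell_s$.

Set $q_0=1$ and $q_d=-c_{s-d}$ for $1\le d\le4H$. We obtain
$$\Big|\sum_{d=0}^iq_dX_{i-d}\Big|\le\delta e^\iota\quad(0\le i\le4H),\qquad \sum_dq_d^2\le e^{2\iota}.$$
Apply Lemma 2 at the index $t-u<H$. Since $29H^2\le M^2$, it gives
$$M^{-3}\le M^{-4}\exp\big(\iota(1+H/\log M)\big).$$
Thus $\iota\ge\log M/(1+H/\log M)$. Summing over the $\nu$ selected times contradicts (7).

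**Step 4: summing over scales.**

Counting the times in the windows of class $g$ gives
$$N_g\le1+43m(1+H/\log M)+4HK/g.$$
There are at most $1+\log_2n$ classes, and $\sum_g4HK/g\le8HK/g_0=K/28$. Therefore
$$\frac K{14}-2\le6mg_0+(1+\log_2n)\Big(1+43m\Big(1+\frac H{\log M}\Big)\Big)+\frac K{28}.$$
Since $M\ge2n$, this yields $K=O(m(H+\log n))$. ∎

**Proof of Theorem 1.**

*The algorithm is well defined.* At each planning time we have $\lambda_u\ge\max\{b,V(s_u)\}$, by initialization, by (2), or by the update after a surprise. Also $\Theta\in\mathcal C_u$. So step 1 returns a plan of length at most $H$.

*One-step bounds.* When step $t$ of a plan begins, all earlier errors in that plan were within tolerance. By (2),
$$|y_t|\le L\lambda_t,\qquad V\big(F(s_t,a_t,(\hat\Theta*y)_t)\big)\le L\lambda_t.$$
Since $\lambda_{t+1}\ge\rho\lambda_t$ and $n\le L$, we get $Y_t\le L\lambda_t$ and $|y_{t-i}|\le eL\lambda_t$ for $i<n$. Hence
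$$|d_t|\le(2eL^2+\varepsilon L)\lambda_t\le6L^2\lambda_t.$$
By (A2), $\lambda_{t+1}\le7L^3\lambda_t$. Moreover, (2) and the update rule give $V(s_t)\le2L\lambda_t$ at all times.

*Reduction to Proposition 1.* Let $S$ be the set of surprises, and put
$$\lambda'_t=\rho^{-t}\lambda_t,\qquad y'_t=\rho^{-t}y_t/L,\qquad M=10^4L^3\le L^{17}.$$
Then $\lambda'$ is nondecreasing, $|y'_t|\le\lambda'_t$, $\lambda'_{t+1}\le M\lambda'_t$ and $\varepsilon\le M^{-14}$.

Let $t\in S$ occur in a plan that started at time $u$ with model $\hat\Theta$. Then $t-H<u\le t$, and all earlier surprises precede $u$. The vector $((\Theta-\hat\Theta)*y)_t=d_t-w_t$ has norm at least $\lambda_t/(2L)$. Let $v$ be the unit vector in its direction, and define
$$\Delta_i=\rho^{-i}v^\top(\Theta_i-\hat\Theta_i)/(6L).$$
Then $\|\Delta\|\le1$, and
$$(\Delta*y')_j=\rho^{-j}v^\top\big((\Theta-\hat\Theta)*y\big)_j/(6L^2).$$
At $j=t$ this is at least $\lambda'_t/(12L^3)\ge\lambda'_t/M$. For $j<u$, both filters fit the data to within $\varepsilon Y_j$, so its modulus is at most $\varepsilon\lambda'_j$. Thus $(u,\Delta)$ is a witness, and $|S|<4032mn$.

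*The overshoot.* Fix $T$. Let $t_*$ be the last time $t\le T$ with $\lambda_t=b$, or $0$ if there is none. On $[t_*,T)$, the sequence $\lambda'$ increases only at surprises. Proposition 1 gives
$$\lambda_T\le M^{C_1m(H+\log n)}\rho^{T-t_*}\lambda_{t_*}\le M^{C_1m(H+\log n)}\max\{b,\rho^TV(s_0)\}.$$
Together with $V(s_T)\le2L\lambda_T$, this proves (3).

*Recovery.* Let $b>0$. Each step $t\notin S$ with $\lambda_{t+1}>b$ lowers $\log\lambda$ by $1/L$. Only surprises raise it, by at most $|S|\log(7L^3)$ in total. So $\lambda_t>b$ for at most
$$1+|S|+L\big(\log(\lambda_0/b)+|S|\log(7L^3)\big)$$
times $t$. At all other times, $V(s_t)\le2Lb$. ∎

## Appendix B: Proofs for the Lower Bounds

The residual is scalar in this appendix. Put
$$R=L^{1/6}\ge4mn,\qquad B=2R^4,\qquad c=6\kappa+8.$$
Then $R^{-c}=\varepsilon R^{-8}$ and $\rho^{2n}\ge1/2$.

A *schedule* with $K\le R$ stages consists of the following.

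- Times $0=t_1<\dots<t_{K+1}$ with $t_{k+1}-t_k\le n$. Stage $k$ is $[t_k,t_{k+1})$, and its *test time* is $t_{k+1}-1$.
- A *commit time* $u_k$ in each stage, with $t_{k+1}-u_k\le H$.
- A signal $\bar y$ with $|\bar y_t|\le R^{k-1}$ in stage $k$, and $\bar y_t=0$ after the last stage.
- Row filters $\Delta^k$ with $\|\Delta^k\|\le2B$, such that $x^k=\Delta^k*\bar y$ has modulus at least $2R^{k+1}$ at the $k$-th test time.

The schedule is *hidden below* a sequence $(\omega_j)$ if $|x^k_j|\le\omega_j/K$ whenever $j<u_k$. Write $\bar Y_j$ for the quantity in (A3) computed from $\bar y$.

**Lemma 3.** *Suppose a schedule is hidden below $(\omega_j)$, where $\omega_j\le\varepsilon\bar Y_j$. Then there is a simulator satisfying (A2), with $V(s_0)=1$, for which $V$ is $H$-improvable under every filter. For every algorithm, some admissible filter and disturbance rule with $|w_j|\le\omega_j$ give $\sup_tV(s_t)\ge R^K$ with probability at least $1/2$.*

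*Proof.* Define
$$\bar v_t=\begin{cases}R^{k-1}\rho^{t-t_k},&t_k\le t\le u_k,\\ R^k\rho^{t-t_{k+1}},&u_k<t\le t_{k+1},\end{cases}$$
and let $\bar v$ decay by the factor $\rho$ per step after $t_{K+1}$. The ratio $\bar v_{t+1}/\bar v_t$ equals $\rho$ except at commit times, where it is at most $2R$. Also $|\bar y_t|\le2\bar v_t$.

*The simulator.* The state is $s=(t,v,\hat f)$, initially $(0,1,0)$, and actions are real numbers. Put $V(s)=v$ and $\phi(s,a)=v\bar y_t/\bar v_t$. One step does the following, in order:

1. If $t$ is a commit time, replace $\hat f$ by $a$.
2. Multiply $v$ by $\bar v_{t+1}/\bar v_t$.
3. If $t$ is a test time, replace $v$ by $\min\{v,|\hat f-f_t|\}$.
4. Advance the clock.

The new value of $V$ is $1$-Lipschitz in $f_t$, so (A2) holds.

*Improvability.* Away from commit times, any action is an improving plan of length one. At a commit time $u_k$, the ports up to and including the test time are already determined. Choose $a$ to be the value of $\Theta*y$ at that test time. During this plan,
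$$v\le2R\lambda_{u_k},\qquad |y_t|\le4R\lambda_{u_k}\le L\lambda_t.$$
The test then leaves $v\le|d_t|\le\lambda_t/L\le\lambda_{t+1}$. So the plan is improving and has length at most $H$.

*The adversary.* Draw $\sigma_1,\dots,\sigma_K$ independently and uniformly from $[-1,1]$, and let $\Theta=\sum_k\sigma_k\Delta^k$. Then $\|\Theta\|\le4R^5\le L$. As long as $v$ has followed $\bar v$, set
$$w_j=-\sum_{k:\,u_k>j}\sigma_kx^k_j.$$
After any deviation, set $w_j=0$. This rule satisfies $|w_j|\le\omega_j$ and (A3). While $v$ follows $\bar v$, we have
$$f_j=\sum_{k:\,u_k\le j}\sigma_kx^k_j.$$

Condition on the algorithm's randomness and on $\sigma_1,\dots,\sigma_{k-1}$. These determine whether $v$ has followed $\bar v$ up to time $t_k$. If it has, they also determine the action at $u_k$. At the $k$-th test, the residual is then uniform on an interval of length at least $4R^{k+1}$. So the probability that $|\hat f-f|<R^k$ is at most $1/(2R)$.

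By a union bound over $K\le R$ stages, $v_{t_{K+1}}=R^K$ with probability at least $1/2$. By averaging, the same holds for some fixed $\sigma$. ∎

The next lemma supplies signals that barely interfere with each other.

**Lemma 4.** *For each integer $D\ge1$ there are $J$ real sequences $p^1,\dots,p^J$ supported on $[0,H)$, with $\max\{1,H/(7D)\}\le J\le H$, such that*
$$\|p^j\|_1\le1,\qquad \|p^j\|_\infty\ge1/H,\qquad \|\tilde p^i*p^j\|_\infty\le e^{-D}\quad(i\ne j).$$
*Here $\tilde p_t=p_{H-1-t}$ is the time reversal.*

*Proof.* Let $l=\lceil H/D\rceil$. Let $\chi$ be the $D$-fold convolution of the uniform distribution on $\{0,\dots,l-1\}$. It is supported on $[0,H)$, so some $t^\circ$ has $\chi_{t^\circ}\ge1/H$. For $|\theta|\le\pi$, its Fourier transform has modulus at most $\min\{1,(\pi/(l|\theta|))^D\}$.

Put
$$J=1+\lfloor\pi l/20\rfloor,\qquad \theta_j=20(j-1)/l\in[0,\pi],\qquad p^j_t=\chi_t\cos\big(\theta_j(t-t^\circ)\big).$$
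The bounds on $J$ and the first two norm bounds follow directly.

The transform of $p^j$ has modulus at most $1$ everywhere. It has modulus at most $e^{-D}$ outside the arcs of radius $e\pi/l$ about $\pm\theta_j$. Since $2e\pi<20$, arcs for different $j$ are disjoint. Reversal preserves the modulus of the transform. So for $i\ne j$, the transform of $\tilde p^i*p^j$, and hence each of its coefficients, has modulus at most $e^{-D}$. ∎

**Proof of Theorem 2.**

*Bursts.* Given $D$, a *slot* is a pair consisting of a port and a sequence from Lemma 4. There are $P=mJ$ slots. Given a slot and a delay $g_k\in[H,n/2]$ for each stage, put
$$u_k=t_k+g_k,\qquad t_{k+1}=u_k+H.$$
If the slot of stage $k$ has sequence $p$, let $\bar y$ carry the burst $R^{k-1}p$ on that slot's port, starting at time $t_k$. Let $\Delta^k$ read only that port, with coefficients $B\tilde p$ starting at lag $g_k$.

Burst $k'$ contributes to $x^k_j$ only when
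$$t_{k'}+g_k\le j\le t_{k'}+g_k+2H-2. \tag{8}$$
Stages have length at least $2H$. Hence only earlier bursts contribute before $u_k$, and only burst $k$ contributes at the $k$-th test. There,
$$x^k=BR^{k-1}\|p\|_2^2\ge BR^{k-1}/H^2\ge2R^{k+1}.$$
So this is a schedule whenever $K\le R$. We also have
$$\bar Y_j\ge R^{k'-1}/(2H)\qquad\text{whenever }t_{k'}+H\le j\le t_{k'}+2n. \tag{9}$$

*Part (a), when there are many slots.* Take $D=\lceil c\log R\rceil$, and suppose that $P\ge2c$. Use the slots cyclically, with
$$g_k=H(3c)^{\lfloor(k-1)/(P-c)\rfloor},\qquad K=(P-c)\Big(1+\Big\lfloor\frac{\log(n/2H)}{\log3c}\Big\rfloor\Big).$$
Then $g_k\le n/2$ and $K\le mH(1+\log(n/2H))\le R$.

We claim that each burst $k'<k$ contributes at most $2HBR^{-c}\bar Y_j$ to $|x^k_j|$. There are three cases.

- If it uses another port, it contributes nothing.
- If it uses the same port with another sequence, it contributes at most $BR^{k'-1}e^{-D}$. The claim follows from (8) and (9).
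- If it uses the same slot, it contributes at most $BR^{k'-1}$, and $k'\le k-P$. So $H\le g_{k'+i}\le g_k/(3c)$ for $0\le i<c$, and
$$t_{k'+c}+H\le t_{k'}+\frac{2c+1}{3c}\,g_k\le t_{k'}+g_k.$$
By (8), burst $k'+c$ has finished before the contribution arrives. The claim follows from (9) applied to burst $k'+c$.

Summing over bursts, for $j<u_k$ we get
$$|x^k_j|\le2KHBR^{-c}\bar Y_j\le R^{7-c}\bar Y_j\le\varepsilon\bar Y_j/K.$$
Lemma 3 therefore applies. Since $P-c\ge mJ/2$, $J\ge\max\{1,H/(7D)\}$ and $D=O_\kappa(\log L)$,
$$K\log R\ge c_\kappa\,m(H+\log L)\log(n/H).$$

*Part (a), when there are few slots.* If $P<2c$, then $m<2c$ and $H<14cD$. Thus $m(H+\log L)=O_\kappa(\log L)$, and it suffices to construct $\Omega_\kappa(\log n)$ stages.

Use one port, with $\bar y_{t_k}=R^{k-1}$ for $k\le K$ and $\bar y_t=0$ otherwise. Put
$$g_k=2c\,t_k,\qquad u_k=t_k+g_k,\qquad t_{k+1}=u_k+1,\qquad K=1+\Big\lfloor\frac{\log n}{\log(2c+1)}\Big\rfloor.$$
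Then $g_k=(2c+1)^{k-1}-1<n$ and $K\le n\le R$. Commit times and test times coincide.

The generating function of the first $k$ pulses is $R^{k-1}z^{t_k}(1+\psi_k)$, where
$$\psi_k=\sum_{i<k}R^{i-k}z^{t_i-t_k}.$$
The exponents of $\psi_k$ lie in $[-t_k,-1]$. Its coefficients are nonnegative and sum to at most $1/(R-1)\le R^{-1/2}$. Define
$$\Delta^k(z)=Bz^{g_k}\sum_{i=0}^{2c-1}(-\psi_k)^i.$$
This is a polynomial of degree less than $n$, with $\|\Delta^k\|\le2B$. Up to time $u_k$, the sequence $x^k$ has generating function
$$BR^{k-1}z^{u_k}\big(1-\psi_k^{2c}\big).$$
Thus $x^k_{u_k}=BR^{k-1}\ge2R^{k+1}$. All its earlier nonzero entries occur in $[t_k,u_k)$, where $\bar Y_j\ge R^{k-1}/2$. They have modulus at most $BR^{k-1-c}\le\varepsilon\bar Y_j/K$. Lemma 3 completes the proof of part (a).

*Part (b).* Take
$$K=\max\Big\{1,\Big\lfloor\sqrt{\frac{mH}{7(c+2)\log R}}\Big\rfloor\Big\},\qquad D=\lceil(c+K)\log R\rceil\le(c+2)K\log R.$$
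Then $P\ge\max\{1,mH/(7D)\}\ge K$, and $K\le mH\le R$. Use the burst construction with $K$ distinct slots and $g_k=H$. For $j<u_k$,
$$|x^k_j|\le KBR^Ke^{-D}\le2R^{5-c}\le\varepsilon/K.$$
Since $b=1$, we have $\bar Y_j\ge1$, so Lemma 3 applies with $\omega_j=\varepsilon$. Finally, $K\log R\ge c_\kappa\sqrt{mH\log L}$. ∎
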